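# A Proof without Subnets of Kuroiwa's Existence Theorem on Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuroiwa's existence theorem says that an $l$-type demi-lower semicontinuous set-valued map with $l$-closed values has an $l$-minimal solution on a nonempty compact set. We prove it, together with its $u$-type counterpart, under the original hypotheses. The only tools are a well-ordering of the feasible set and the finite intersection property. The well-ordering supplies both the chain and the monotone convergent nets, which are usually obtained separately from Zorn's lemma and the subnet theorem. We also treat the two companion theorems on complete metric spaces, after adding a lower bound without which they fail.

## 1. Minimal Solutions of Set-Valued Problems

We work in the setting of Kuroiwa [6]. Throughout, $S$ is a nonempty subset of a topological space $X$, and $Y$ is a topological vector space ordered by a convex cone $K$. No separation axiom is imposed, and $K$ need not be closed or have interior points. Given $F:S\to 2^Y$ with nonempty values, consider

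$$\text{(SP)}\qquad \text{Minimize}\quad F(x)\qquad\text{subject to}\quad x\in S.$$

The definitions in Sections 1 and 2 are those of [6].

**Definition 1.1. (Set Relations)** For $A,B\subset Y$, write

$$A\le^l B\iff \mathrm{cl}(A+K)\supset \mathrm{cl}(B+K),$$

$$A\le^u B\iff \mathrm{cl}(A-K)\subset \mathrm{cl}(B-K).$$

The set $A$ is *$l$-closed* when $A+K$ is closed.

Both relations are reflexive and transitive, being defined by inclusions. That $F$ has $l$-closed values is a standing assumption of [6] for the $l$-type problem, and we repeat it in the statements below.

**Definition 1.2. (Minimal Solutions)** A point $x_0\in S$ is an *$l$-minimal solution* of (SP) when every $x\in S$ with $F(x)\le^l F(x_0)$ also satisfies $F(x_0)\le^l F(x)$. Replacing $\le^l$ by $\le^u$ defines a *$u$-minimal solution*.

## 2. Semicontinuity and Earlier Arguments

The main result of [6] is its Theorem 3.1, on existence over a compact set, which is printed there without proof. Three familiar arguments bear on it.

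(i) A preorder with closed lower sections on a nonempty compact space has a minimal element, by Zorn's lemma and the finite intersection property. This goes back to Wallace [8] and Ward [9]. For level-closed set-valued maps, see [2, Proposition 4.10 and Theorem 4.11].

(ii) When semicontinuity is assumed only along decreasing nets, one regards an arbitrary chain as a net and extracts a convergent subnet. One then shows that the limit bounds the chain, and applies Zorn's lemma. The subnet must be taken with an order-preserving index map, so that it still decreases. Such a subnet is built on a directed set of pairs, each consisting of an index and a neighborhood of a cluster point; see [10, Section 11].

(iii) In a complete metric space, compactness can be replaced by a function, bounded from below, whose decrease controls the distance. This is the Bishop–Phelps method; see [1]. Versions in which the sections are closed only along decreasing sequences are in [3].

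Argument (ii) is the simplest earlier route to the theorem that we know, and it is our point of comparison. Further existence results appear in [5, 7], whose proofs we have not examined.

**Definition 2.1. (Upper Limit)** For a net $\{A_\lambda\}$ of subsets of $Y$, the set $\operatorname{Lim\,sup}_\lambda A_\lambda$ consists of all cluster points of nets $\{a_\lambda\}$ with $a_\lambda\in A_\lambda$.

**Definition 2.2. (Demi-Lower Semicontinuity)** Call a net $\{x_\lambda\}$ in $S$ *$l$-decreasing* when $\lambda<\lambda'$ implies $F(x_{\lambda'})\le^l F(x_\lambda)$, and define *$u$-decreasing* likewise. The map $F$ is

- *$l$-type demi-lower semicontinuous* when $F(x_0)\le^l \operatorname{Lim\,sup}_\lambda (F(x_\lambda)+K)$ for every $l$-decreasing net $x_\lambda\to x_0\in S$;
- *$u$-type demi-lower semicontinuous* when $F(x_0)\le^u \operatorname{Lim\,sup}_\lambda (F(x_\lambda)-K)$ for every $u$-decreasing net $x_\lambda\to x_0\in S$.

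**Definition 2.3. (Type (C) Lower Semicontinuity)** The map $F$ is

- *$l$-type (C) lower semicontinuous* when $\{x\in S\mid F(x)\le^l A\}$ is closed in $X$ for all $l$-closed $A\subset Y$;
- *$u$-type (C) lower semicontinuous* when $\{x\in S\mid F(x)\le^u A\}$ is closed in $X$ for all $A\subset Y$.

**Example. (A Section That Is Not Closed)** Take $S=[0,1]\cup\{2\}$, $Y=\mathbf R$, $K=\mathbf R_+$ and $F(x)=\{f(x)\}$, where $f$ exchanges $1$ and $2$ and fixes the other points. The function $f$ is continuous except at $1$, and an $l$-decreasing net converging to $1$ is constant. So $F$ is $l$-type demi-lower semicontinuous. But $\{x\mid F(x)\le^l F(2)\}=[0,1)\cup\{2\}$ is not closed. Thus (i) does not cover the theorem.

## 3. Existence Theorems for the Two Types of Solutions

We use Zermelo's theorem that every set can be well-ordered [11]. Steps 1 and 3 below follow the classical derivation of a maximal principle from a well-ordering, which goes back to Hausdorff [4]. The simplification is in Step 2: the *first* points at which the chain enters the neighborhoods of a cluster point already form a decreasing convergent net. We do not know of an earlier use of this observation for the present theorem.

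**Theorem 3.1. ($l$-type Solutions on a Compact Set; [6, Theorem 3.1])** Suppose that $S$ is compact and that $F$ is $l$-type demi-lower semicontinuous with $l$-closed values. Then (SP) has an $l$-minimal solution.

*Proof.* **Step 1.** Well-order $S$. By recursion, call $x\in S$ a *record* if $F(x)\le^l F(r)$ for every record $r$ preceding $x$. The first point of $S$ is a record. For a record $r$, let $T_r$ consist of $r$ and all later records.

**Step 2.** The sets $T_r$ are nonempty and nested, so by compactness some $x_0\in S$ lies in the closure of each of them. We claim that

$$F(x_0)\le^l F(r)\quad\text{for every record } r. \tag{1}$$

Fix $r$. Direct the neighborhoods $U$ of $x_0$ by reverse inclusion, and put

$$x_U=\text{the first point of } T_r\cap U.$$

Since $x_U\in U$, this net converges to $x_0$. It is $l$-decreasing, because shrinking $U$ either leaves $x_U$ unchanged or replaces it by a later record.

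For all $U$ we have $F(x_U)\le^l F(r)$, and so $F(r)\subset F(x_U)+K$ by $l$-closedness. Constant nets now show that $F(r)\subset \operatorname{Lim\,sup}_U(F(x_U)+K)$. Together with demi-lower semicontinuity, this gives

$$F(x_0)\le^l \operatorname*{Lim\,sup}_U\,(F(x_U)+K)\le^l F(r).$$

**Step 3.** Let $x\in S$ satisfy $F(x)\le^l F(x_0)$. By (1), $F(x)\le^l F(r)$ for every record $r$, so $x$ is itself a record. Taking $r=x$ in (1) yields $F(x_0)\le^l F(x)$. ∎

**Remark. (Comparison with Argument (ii))** Argument (ii) is also brief if Zorn's lemma and the subnet theorem are both quoted, and the well-ordering theorem is equivalent to Zorn's lemma. The saving is that the subnet theorem is no longer needed, either as a citation or as a construction. The net $\{x_U\}$ is given by a formula and does not have to be cofinal in the chain. Only one chain is considered, and equivalent values of $F$ need not be identified.

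The proof also shows the following, for Theorem 3.1 and equally for Theorem 3.3 below.

- No choice is used beyond the well-ordering of $S$.
- If $S$ is first countable, it suffices to assume demi-lower semicontinuity for *sequences*. Indeed, one may let $U$ run through a decreasing countable neighborhood base at $x_0$.

Steps 1 and 3 use only reflexivity and transitivity. For each remaining theorem it is therefore enough to find $x_0\in S$ satisfying (1) or its $u$-type analogue. Let $K^+$ denote the set of continuous linear functionals on $Y$ that are nonnegative on $K$.

**Theorem 3.2. ($l$-type Solutions in a Complete Metric Space)** Suppose that $(X,d)$ is a complete metric space and that $F$ is $l$-type (C) lower semicontinuous with $l$-closed values. Assume that, for some nonzero $y^*\in K^+$, the function $\varphi=\inf\langle y^*,F(\cdot)\rangle$ has these properties:

- $\varphi$ is real-valued and bounded from below on $S$;
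- $d(x_1,x_2)\le\varphi(x_2)-\varphi(x_1)$ whenever $x_1,x_2\in S$ and $F(x_1)\le^l F(x_2)$.

Then (SP) has an $l$-minimal solution.

*Proof.* Define records as in Step 1. Let $m$ be the infimum of $\varphi$ over all records, and take records $r_n$ with $\varphi(r_n)\to m$. Any two records have comparable values, so $d(r_n,r_k)\le|\varphi(r_n)-\varphi(r_k)|$. Hence $r_n$ converges to some $x_0\in X$.

Given a record $r$, let $s_n$ be the later of $r$ and $r_n$. Then $d(s_n,r_n)\le\varphi(r_n)-m\to0$, so $s_n\to x_0$. Each $s_n$ lies in the closed set $\{x\in S\mid F(x)\le^l F(r)\}$, and therefore so does $x_0$. This proves (1), and Step 3 applies. ∎

**Theorem 3.3. ($u$-type Solutions on a Compact Set; [6, Theorem 3.3])** Suppose that $S$ is compact and that $F$ is $u$-type demi-lower semicontinuous. Then (SP) has a $u$-minimal solution.

*Proof.* Construct the records, the point $x_0$ and, for a fixed record $r$, the net $\{x_U\}$ as in Theorem 3.1, using $\le^u$. The net is $u$-decreasing and converges to $x_0$. The closed set $C=\mathrm{cl}(F(r)-K)$ contains every $F(x_U)-K$, and hence contains their upper limit. Since $C-K\subset C$, demi-lower semicontinuity gives

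$$F(x_0)\le^u \operatorname*{Lim\,sup}_U\,(F(x_U)-K)\le^u F(r).$$

Step 3 completes the proof. ∎

**Theorem 3.4. ($u$-type Solutions in a Complete Metric Space)** Suppose that $(X,d)$ is a complete metric space and that $F$ is $u$-type (C) lower semicontinuous. Assume that, for some nonzero $y^*\in K^+$, the function $\varphi=\sup\langle y^*,F(\cdot)\rangle$ has these properties:

- $\varphi$ is real-valued and bounded from below on $S$;
- $d(x_1,x_2)\le\varphi(x_2)-\varphi(x_1)$ whenever $x_1,x_2\in S$ and $F(x_1)\le^u F(x_2)$.

Then (SP) has a $u$-minimal solution.

*Proof.* Replace $\le^l$ by $\le^u$ in the proof of Theorem 3.2. ∎

**Remark. (The Lower Bound)** Theorems 3.2 and 3.4 rest on the usual estimate of method (iii) and are included for completeness. The lower bound on $\varphi$ does not appear in the corresponding statements of [6], but it cannot be omitted. For $X=S=Y=\mathbf R$, $K=\mathbf R_+$, $F(x)=\{x\}$ and $y^*=1$, all the other hypotheses hold and there is no minimal solution of either type. Theorems 3.1 and 3.3 require no added hypothesis.
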